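# Global Safe Stabilization of the Two-Phase Stefan Problem with Passive Moving Boundary Dynamics, and Its Impossibility Beyond Relative Degree Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which linear high-order moving boundary dynamics allow the one-dimensional two-phase Stefan problem to be controlled safely from every valid initial state. The liquid is heated by a boundary flux of unrestricted size, and the solid ends at a wall held below the melting temperature. The interface velocity is the output of a finite-dimensional, strictly proper linear system driven by the jump of the heat flux. We prove that global safety is achievable if and only if the interface position has relative degree two with a positive gain. If the interface law is strictly passive, of any order, a positive heat flux computed from the wall temperature and a low-gain integral of the position error achieves global exponential stability at any interior setpoint. For the relaxation chains introduced by Koga and Krstic, global safe stabilization is therefore possible at order two, and impossible for every controller at order three or higher. The proof treats the heat flux as the density of a gas pushing a piston. The entropy of this gas serves both as a Lyapunov functional and as a barrier.

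## I. Introduction

The Stefan problem couples a heat equation to an Ordinary Differential Equation (ODE) for a liquid–solid interface. It models melting and freezing in additive manufacturing, casting and sea ice [1]. A controller for it must be safe: each phase has to stay on its own side of the melting temperature, and neither phase may disappear. For the classical first-order interface law, safe backstepping designs exist for one phase [2], two phases [3], heat loss [4] and actuator dynamics [5].

Koga and Krstic [6] replaced the classical law by a chain of relaxations. They stabilized the one-phase problem at order two and outlined order three as a step toward a general theory. They later treated the tracking of nondecreasing references at order two [7]. In both papers the interface only advances. The initial velocity must be nonnegative, and the target must lie beyond the position that the stored energy would reach by itself. For related second-order boundaries that move in both directions, namely a piston [8] and a growing axon [9], the stabilization results are local.

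Reaching every setpoint from every state requires a heat sink, so that the interface can also retreat. Two standard tools are then unavailable. The Lyapunov estimates of [2], [3], [6], [7] contain a term $|\dot s|V$, which is absorbed because the total travel of the interface is bounded in advance. When heat flows through the material forever, the energy balance gives no such bound. The classical two-phase theory [10], [11] has a comparison principle, but that principle needs the flux to determine the velocity instantaneously.

We use a different structure. For a monotone temperature profile, the heat flux obeys the equations of a diffusing gas, and the interface is a piston on which this gas does work. The entropy identity for such a gas with a first-order boundary law is known from crystal dissolution [12] and osmosis [13]. Portegies and Peletier [12] also note the link to the Stefan problem. Here we use the identity as a passivity property that holds for every motion of the interface. We then extend it to nonmonotone temperatures, design a feedback that turns the entropy into a barrier, and derive a decay rate independent of the initial state. The outer integral loop follows the low-gain principle of [14], [15].

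The contributions, all for the one-dimensional two-phase model with a cold wall, are:

- (i) a necessary and sufficient condition on a strictly proper linear interface law for global safety;
- (ii) global exponential stabilization for strictly passive laws of any order, from two scalar measurements and without an observer, with no overshoot from states close enough to another steady state;
- (iii) a proof that, among the chains of [6], only the second-order one admits global safe stabilization.

Section II states the problem. Section III derives the control law and proves safety. Section IV proves stability. Section V proves the impossibility result for higher-order dynamics, and Section VI concludes.

## II. Problem

The liquid occupies $[0,s(t)]$ and the solid occupies $[s(t),L]$. Let $T$ be the temperature, $T_{\rm m}$ the melting temperature, and $k_{\rm l},k_{\rm s}$ the conductivities. Set $u=k_{\rm l}(T-T_{\rm m})$ in the liquid and $u=k_{\rm s}(T-T_{\rm m})$ in the solid, so that $-u_x$ is the heat flux. The model is

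$$u_t=\alpha_{\rm l}u_{xx}\quad(0<x<s(t)),\qquad u_t=\alpha_{\rm s}u_{xx}\quad(s(t)<x<L),\tag{1}$$

$$-u_x(0,t)=q_{\rm c}(t),\qquad u(s(t),t)=0,\qquad u(L,t)=-\theta_L,\tag{2}$$

where $\alpha_{\rm l},\alpha_{\rm s},\theta_L>0$. Write $J_{\rm l}=-u_x(s^-,t)$, $J_{\rm s}=-u_x(s^+,t)$ and $J=J_{\rm l}-J_{\rm s}$. The interface obeys

$$\dot\xi=A\xi+BJ,\qquad \dot s=C\xi,\tag{3}$$

where $\xi$ has any finite dimension and $G(\lambda)=C(\lambda-A)^{-1}B$ is not identically zero. The chain of [6] of order $n\ge2$ is the special case

$$\prod_{i=1}^{n-1}\Big(1+\varepsilon_i\frac{d}{dt}\Big)\dot s=\beta J,\qquad \varepsilon_i,\beta>0.\tag{4}$$

It has $CB=\beta/\varepsilon_1$ for $n=2$ and $CB=0$ for $n\geq3$.

A solution is *safe* if it satisfies the validity conditions

$$u\ge0\ \text{ in the liquid},\qquad u\le0\ \text{ in the solid},\tag{5}$$

$$0<s(t)<L.\tag{6}$$

**Assumption 1.** $0<s_0<L$, and $u_0$ is Lipschitz on $[0,L]$ and satisfies (5), $u_0(0)>0$ and $u_0(L)=-\theta_L$.

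The state $\xi_0$ is arbitrary, and $u_0$ need not be monotone. The next assumption is used only for stability.

**Assumption 2.** The law (3) is strictly passive: for some $P=P^\top>0$,

$$A^\top P+PA<0,\qquad PB=C^\top.\tag{7}$$

For a minimal realization, this is strict positive realness of $G$ [16]. It holds for (4) with $n=2$. More generally, it holds for any number of relaxations in parallel, $G=\sum_i\beta_i/(1+\varepsilon_i\lambda)$ with $\beta_i,\varepsilon_i>0$.

The objective is to drive $s(t)$ safely to a setpoint $s_{\rm r}\in(0,L)$. The one-phase model of [6] corresponds to $\theta_L=0$ and $J_{\rm s}\equiv 0$, and we exclude it. At order two its quantity $s+\varepsilon_1\dot s$ cannot decrease along a safe solution, so global stabilization is out of reach.

We straighten the phases by $x=sy$ and $x=L-(L-s)y$, with $0\le y\le1$. A solution on $[0,\tau]$ is required to have straightened temperatures $U_{\rm l},U_{\rm s}$ in

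$$\mathcal E_\tau=H^1(0,\tau;L^2(0,1))\cap L^2(0,\tau;H^2(0,1)).$$

Throughout, $\|\cdot\|$ is the supremum norm on $[0,L]$ and $\alpha=\min\{\alpha_{\rm l},\alpha_{\rm s}\}$. Differential inequalities are understood in integrated form.

## III. Control Derivation

### A. Control Law

Let $\theta(t)=u(0,t)$. Fix $\gamma>0$ and $0<z_-<z_+$. The control law is

$$q_{\rm c}(t)=z(t)\,e^{\gamma/\theta(t)},\tag{8}$$

$$\dot z=\kappa(t)\big(s_{\rm r}-s-\sigma(z)\big),\qquad z(0)=z_0\in[z_-,z_+].\tag{9}$$

The gain $\kappa\ge0$ is bounded and continuous. The anti-windup term $\sigma$ is any nondecreasing Lipschitz function with $\sigma(z_\pm)=\pm L$. Since $|s_{\rm r}-s|<L$, the state $z$ stays in $[z_-,z_+]$, and hence $q_{\rm c}\ge z_-$.

For constant $z$ there is a steady state with $\xi=0$ and $u_*(x)=q_*(s_*-x)$, where

$$q_*=\frac{\theta_*+\theta_L}{L},\qquad s_*=\frac{\theta_*}{q_*},\qquad z=q_*e^{-\gamma/\theta_*}.\tag{10}$$

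Both $z$ and $s_*$ have positive derivatives with respect to $\theta_*\in(0,\infty)$. Thus $z\mapsto s_*(z)$ is an increasing diffeomorphism from $(0,\infty)$ onto $(0,L)$. Starred quantities are evaluated at the current value of $z$. Define $z_{\rm r}$ by $s_*(z_{\rm r})=s_{\rm r}$.

**Assumption 3.** $z_-<z_{\rm r}<z_+$ and $\sigma(z_{\rm r})=0$.

For any setpoint, this holds once $\sigma$ vanishes on a wide enough interval. The exact value of $z_{\rm r}$ need not be known.

Below, $K$ denotes constants that depend on the plant and on $\gamma,z_\pm,\sigma$, but not on $\kappa$ or the initial state.

**Lemma 1.** *Under Assumption 1, the system (1)–(3), (8), (9) has a unique maximal solution on an interval $[0,t^*)$. It satisfies (5) and $\theta>0$, and for $t>0$ it is $C^{2,1}$ up to the boundary of each phase. If $t^*<\infty$, then $\xi$ is unbounded or $s$ comes arbitrarily close to a wall.*

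*If $s$ and $z$ are prescribed as the components of this solution, then (1), (2), (8) has a unique solution on $[0,t^*)$, with the same signs and regularity, for every initial temperature satisfying Assumption 1.*

*Proof.* With $d_{\rm l}=s$ and $d_{\rm s}=L-s$, the straightened equations are

$$\partial_tU_i=\alpha_id_i^{-2}\partial_y^2U_i+(\dot d_i/d_i)\,y\,\partial_yU_i,\qquad U_i(1,t)=0,$$

with $U_{\rm s}(0,t)=-\theta_L$ and $-\partial_yU_{\rm l}(0,t)=sze^{\gamma/U_{\rm l}(0,t)}$.

We use the following linear facts [17, Ch. 4]. The heat equation has a unique solution in $\mathcal E_\tau$, depending boundedly on the data, for an $L^2$ source, an $H^1$ initial value matching the constant Dirichlet data, and Neumann data in $H^{1/4}(0,\tau)$. Moreover $\mathcal E_\tau\subset C([0,\tau];H^1)$, and the boundary traces of $U$ and $U_y$ lie in $H^{3/4}(0,\tau)$ and $H^{1/4}(0,\tau)$.

Freeze $d_i$ and the Neumann datum at their initial values, and treat the remaining terms as data. Together with the integral form of (3), this defines a map on pairs $(U,\xi)\in\mathcal E_\tau^2\times C[0,\tau]$ with the given initial values. Here $s,z\in C^1[0,\tau]$ are Lipschitz functions of $\xi$. On bounded sets, each remaining term has size and Lipschitz constant $O(\tau^{1/2})$, for these reasons:

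- The coefficient $d_i^{-2}-d_i(0)^{-2}$ is $O(\tau)$.
- The drift term is bounded in $C([0,\tau];L^2)$, and $J$ is bounded in $L^2(0,\tau)$.
- The increment of the Neumann datum is locally Lipschitz with values in the algebra $H^{3/4}$. It vanishes at $t=0$, so it gains a factor $\tau^{1/2}$ in $H^{1/4}$.

The map is therefore a contraction for a time $\tau$ that depends only on upper bounds for $\|u_0\|_{H^1}$, $|\xi_0|$, $1/u_0(0)$ and $1/d_i(0)$.

The solution has $\dot s\in C^{1/2}$ and $q_{\rm c}\in C^{1/4}$. For $t>0$ the wall temperature is half a derivative smoother than the wall flux, so (8) gives $q_{\rm c}\in C^{3/4}$ locally. Schauder estimates [18, Ch. IV] then give the stated regularity. The maximum principle gives (5).

Suppose now that $t^*<\infty$, that $\xi$ is bounded, and that $r\le s\le L-r$ for some $r>0$. Decrease $r$ so that $u_0>0$ on $[0,r]$. For large $N$, comparison gives $u\le N(L-x)$ in the liquid and $|u+\theta_L|\le N(L-x)$ in the solid. For small $\nu\in(0,z_-]$, it gives $u\ge\nu(r-x)$ on $[0,r]$. Hence $1/\theta$ and both wall fluxes are bounded.

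For $k>\sup|\dot s|/\alpha$ and large $N'$, the function $N'(1-e^{-k|x-s(t)|})$ is a supersolution in each phase and dominates $|u|$. This bounds $J_{\rm l}$ and $J_{\rm s}$. By the maximum principle $u_x$ is bounded, so the solution extends beyond $t^*$, a contradiction. The same arguments apply when $s$ and $z$ are prescribed. ∎

### B. Transformation to a Gas–Piston System

The flux $-u_x$ may change sign, so we compare $u$ with a monotone profile carried by the same interface. Let $w$ solve (1), (2), (8) with the same $s$ and $z$, and with its own wall value $\vartheta(t)=w(0,t)$ in (8). Take $w(\cdot,0)$ linear in each phase, with $\vartheta(0)$ determined by

$$\vartheta(0)\,e^{-\gamma/\vartheta(0)}=s_0z_0.$$

The profile $w$ is used only in the analysis. Set $p=-w_x$ and $J_w=p(s^-,t)-p(s^+,t)$. Define $\Theta$ by $\Theta e^{-\gamma/\Theta}=Lz_+$, and let $b_0=\alpha\pi^2/(9L^2)$.

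**Lemma 2.** *We have $p>0$ and $\vartheta,\theta_*\le\Theta$. The difference $\tilde u=u-w$ satisfies*

$$\|\tilde u(t)\|\le2\|\tilde u(0)\|e^{-b_0t}.\tag{11}$$

*There is also a function $m\ge0$, with $m(0)\le K\|\tilde u(0)\|$, such that*

$$\dot m\le-b_0m-|J-J_w|.\tag{12}$$

*Proof.* The function $r\mapsto re^{-\gamma/r}$ is increasing, and $\theta_*e^{-\gamma/\theta_*}=s_*z$. Hence $\vartheta(0),\theta_*\le\Theta$. The supersolution $\Theta(1-x/L)$ then gives $\vartheta\le\Theta$.

We have $w>0$ inside the liquid and $-\theta_L<w<0$ inside the solid. By Hopf's lemma, $p>0$ at $s^\pm$ and at $L$. It is also positive at $x=0$ and at $t=0$. Since $p$ solves the heat equation, $p>0$ everywhere.

The difference $\tilde u$ vanishes at $s$ and $L$. Because (8) decreases in $\theta$, it satisfies $\tilde u_x(0,t)=\rho(t)\tilde u(0,t)$ with $\rho\ge0$. Let $v\ge0$ solve (1) with $v_x(0,t)=0$, $v(s,t)=v(L,t)=0$ and $v(\cdot,0)=|\tilde u(\cdot,0)|$. Comparison gives $|\tilde u|\le v$, and therefore

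$$|J-J_w|\le|v_x(s^-,t)|+|v_x(s^+,t)|.$$

Let $\omega=\pi/(3L)$. Set $\varphi=\cos\omega x$ in the liquid and $\varphi=\cos\omega(L-x)$ in the solid, so that $\frac12\le\varphi\le1$. The supersolution $2\|\tilde u(0)\|e^{-b_0t}\varphi$ proves (11). Finally, let

$$m=\frac2{\alpha_{\rm l}}\int_0^sv\varphi\,dx+\frac2{\alpha_{\rm s}}\int_s^Lv\varphi\,dx.$$

Two integrations by parts, with $v_x(L,t)\le0$, give

$$\dot m\le-|v_x(s^-,t)|-|v_x(s^+,t)|-2\omega^2\int_0^Lv\varphi\,dx,$$

which implies (12). ∎

Thus $\tilde u$ exerts a force that is integrable in time, with a bound that does not depend on how the interface moves.

In each phase, $p_t=\alpha_ip_{xx}$ and $w_t=-\alpha_ip_x$. Differentiating the boundary values of $w$ in time gives

$$\alpha_ip_x+\dot s\,p=0\ \text{ at }x=s^\pm,\qquad p_x(L,t)=0,\qquad \alpha_{\rm l}p_x(0,t)=-\dot\vartheta.\tag{13}$$

These equations describe two gases, of masses $\int_0^sp=\vartheta$ and $\int_s^Lp=\theta_L$, separated by an impermeable piston. The pressure difference across the piston is $J_w$.

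Let $H(p)=p\log(p/q_*)-p+q_*$ and $\chi(r)=r-1-\log r$. Both are nonnegative. Define

$$F=\int_0^LH(p)\,dx+\gamma\,\chi\Big(\frac{\vartheta}{\theta_*}\Big).\tag{14}$$

Let $I_{\rm l}$ and $I_{\rm s}$ be the integrals of $p_x^2/p$ over the two phases, and let $I=I_{\rm l}+I_{\rm s}$.

**Lemma 3.** *Along the solution,*

$$\dot F=-\alpha_{\rm l}I_{\rm l}-\alpha_{\rm s}I_{\rm s}-\dot s\,J_w-(\vartheta-\theta_*)\frac{\dot z}{z}.\tag{15}$$

*Proof.* First hold the starred quantities fixed. Using (13) and $H-pH'=q_*-p$, we obtain

$$\frac d{dt}\int_0^sH(p)\,dx=\dot s\,\big(q_*-p(s^-,t)\big)+\dot\vartheta\log\frac{p(0,t)}{q_*}-\alpha_{\rm l}I_{\rm l},$$

$$\frac d{dt}\int_s^LH(p)\,dx=-\dot s\,\big(q_*-p(s^+,t)\big)-\alpha_{\rm s}I_{\rm s}.$$

To justify these identities, move the endpoints slightly into each phase, where $p$ is smooth, and pass to the limit. Only $p$ and $p_x$ appear at the endpoints, and they are continuous up to the boundary for $t>0$. Also, $F$ is continuous at $t=0$ because the straightened $p$ is continuous in $L^2$.

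By (8) and (10), $\log(p(0,t)/q_*)=\gamma/\vartheta-\gamma/\theta_*$. The wall term therefore cancels the derivative of $\gamma\chi(\vartheta/\theta_*)$. This cancellation is the reason for choosing (8).

It remains to differentiate the starred quantities in $z$. Since $\int_0^Lp=\vartheta+\theta_L$, (10) gives

$$\partial_zF=(\theta_*-\vartheta)\Big(\frac{q_*'}{q_*}+\frac{\gamma\theta_*'}{\theta_*^2}\Big)=\frac{\theta_*-\vartheta}{z}.\qquad∎$$

### C. Safety of the Closed-Loop System

Let $\bar p$ be the mean of $p$ in each phase, so that $\bar p_{\rm l}=\vartheta/s$ and $\bar p_{\rm s}=\theta_L/(L-s)$. Then

$$F=\int_0^Lp\log\frac p{\bar p}\,dx+\Psi(s,\vartheta),\tag{16}$$

$$\Psi(s,\vartheta)=\vartheta\,\chi\Big(\frac{q_*s}{\vartheta}\Big)+\theta_L\,\chi\Big(\frac{L-s}{L-s_*}\Big)+\gamma\,\chi\Big(\frac\vartheta{\theta_*}\Big).\tag{17}$$

The integral in (16) is nonnegative by Jensen's inequality. The function $\Psi$ is jointly convex, since its first term is the perspective of a convex function. It vanishes at $(s_*,\theta_*)$, and

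$$\partial_s\Psi=\bar p_{\rm s}-\bar p_{\rm l},\qquad \partial_\vartheta\Psi=\log\frac{\bar p_{\rm l}}{ze^{\gamma/\vartheta}}.\tag{18}$$

Define $\Gamma(s,z)=\min_{\vartheta>0}\Psi(s,\vartheta)$. At $t=0$ we have $p=\bar p$ and $\partial_\vartheta\Psi=0$. Hence

$$\Gamma(s(t),z(t))\le F(t),\qquad F(0)=\Gamma(s_0,z_0).\tag{19}$$

The function $\Gamma$ is a barrier: it tends to infinity as $s\to0$ or $s\to L$, uniformly in $z\in[z_-,z_+]$. Indeed, a bound on the last term of (17) confines $\vartheta$ to a compact subset of $(0,\infty)$. Bounds on the other two terms then keep $s$ away from both walls.

**Proposition 1.** *Let Assumption 1 hold and let $CB>0$, with $A$ arbitrary. Then the closed-loop system (1)–(3), (8), (9) has a unique solution for all $t\ge0$. It satisfies (5), (6) and $q_{\rm c}\ge z_->0$.*

*Proof.* The matrix

$$P_0=\frac{C^\top C}{CB}+\mathrm{Id}-\frac{BB^\top}{|B|^2}$$

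is positive definite and satisfies $P_0B=C^\top$. Let $E=F+\frac12\xi^\top P_0\xi$. By (15) and $\vartheta,\theta_*\le\Theta$,

$$\dot E\le K|\xi|^2+\dot s\,(J-J_w)+K|\dot z|\le K\big(1+|J-J_w|+|\dot z|\big)(1+E).$$

The function $\dot z$ is bounded, and (12) gives $\int_0^{t^*}|J-J_w|\,dt\le m(0)$. By Gronwall's inequality, $E$ is bounded on $[0,t^*)$ if $t^*<\infty$. Then $\xi$ is bounded and, by (19), $s$ stays away from the walls. Lemma 1 gives $t^*=\infty$. ∎

*Remark.* An unbounded input cannot be avoided. Suppose $n=2$ in (4) and $q_{\rm c}\le\bar q$. The heat balance of the liquid gives, for a safe solution,

$$s+\varepsilon_1\dot s\le s_0+\varepsilon_1\dot s(0)+\beta\Big(\bar q\,t+\alpha_{\rm l}^{-1}\int_0^{s_0}u_0\,dx\Big).$$

A sufficiently negative initial velocity then violates (6).

## IV. Lyapunov Analysis

We measure the state by

$$\Phi_*=\|u-u_*\|^2+|\xi|^2+\Gamma(s,z),\qquad \Phi=\Phi_*+(z-z_{\rm r})^2.\tag{20}$$

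The inequality $\chi(x/y)\ge(x-y)^2/(2\max\{x,y\}^2)$, applied to (17) with $\vartheta\le\Theta$, gives

$$(s-s_*)^2\le K\Gamma,\qquad (s-s_*)^2+(\vartheta-\theta_*)^2\le K\Psi.\tag{21}$$

Let $u_{\rm r}$ be the steady profile at $z_{\rm r}$. It follows that

$$\|u-u_{\rm r}\|^2+(s-s_{\rm r})^2+|\xi|^2+(z-z_{\rm r})^2\le K\Phi.$$

Since $\Gamma\le\Psi(s,\theta_*)$, the two sides are equivalent when $s$ ranges over a compact subset of $(0,L)$.

**Theorem 1.** *Let Assumptions 1–3 hold. The closed-loop system (1)–(3), (8), (9) is safe for all time, with $q_{\rm c}>0$. There are positive constants $\kappa^*,M,a,b,\delta$, independent of the initial state, such that the following hold.*

*(i) For every constant $\kappa\in(0,\kappa^*]$,*

$$\Phi(t)\le M\,\Phi(0)\,e^{-a\kappa t}\qquad\text{for all }t\ge0.$$

*For the static law with $\kappa=0$ and $z_0=z_{\rm r}$, we have $\Phi(t)\le M\Phi(0)e^{-2bt}$.*

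*(ii) If $\kappa\in(0,\kappa^*]$ is constant, $z_0\ne z_{\rm r}$ and $\Phi_*(0)\le\delta(z_0-z_{\rm r})^2$, then $s(t)-s_{\rm r}$ never changes sign.*

*(iii) If $\kappa(t)\to0$ and $\int_0^\infty\kappa\,dt=\infty$, then $\Phi(t)\to0$.*

Part (ii) gives transfers between steady states without overshoot, for both melting and freezing. In part (iii), with $\kappa=1/(1+t)$ for example, the design needs no parameter of the material or the interface law beyond the rough range in Assumption 3.

The proof rests on a restoring-force inequality whose constant does not degenerate at the walls.

**Lemma 4.** *For $t>0$,*

$$(s-s_*)J_w\le-\tfrac12F+KI.\tag{22}$$

*Proof.* In each phase, $|p-\bar p|\le\int|p_x|$. The Cauchy–Schwarz inequality then gives

$$|p-\bar p_{\rm l}|\le\sqrt{\vartheta I_{\rm l}}\ \text{ in the liquid},\qquad |p-\bar p_{\rm s}|\le\sqrt{\theta_LI_{\rm s}}\ \text{ in the solid}.\tag{23}$$

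Hence $|\partial_s\Psi+J_w|\le K\sqrt I$. Using $\log r\le r-1$ in (16), we also get

$$F-\Psi\le\int_0^L\frac{(p-\bar p)^2}{\bar p}\,dx\le L^2I.\tag{24}$$

Next we show that $|\partial_\vartheta\Psi|\le K(\sqrt I+I)$. Write $p_0=p(0,t)=ze^{\gamma/\vartheta}\ge z_-$. If $\bar p_{\rm l}\ge p_0/2$, then (18) and (23) give $|\partial_\vartheta\Psi|\le2\sqrt{\Theta I}/z_-$. If $\bar p_{\rm l}<p_0/2$, then (23) gives $p_0^2\le4\Theta I$. Since $p_0^2\ge2\gamma z_-^2/\vartheta$, we obtain in this case

$$|\partial_\vartheta\Psi|=\log\frac{zs}{\vartheta}+\frac\gamma\vartheta\le\frac{z_+L+\gamma}{\vartheta}\le KI.$$

Convexity of $\Psi$, together with (21) and $|\vartheta-\theta_*|\le\Theta$, now yields

$$\Psi\le(s-s_*)\,\partial_s\Psi+(\vartheta-\theta_*)\,\partial_\vartheta\Psi\le-(s-s_*)J_w+K\sqrt{\Psi I}+KI.$$

Young's inequality and (24) give (22). ∎

*Proof of Theorem 1.* By (7), $CB=B^\top PB>0$. Safety therefore follows from Proposition 1.

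*Step 1: a strict Lyapunov functional.* The matrix $A$ is Hurwitz. With $y=A^{-1}B$, (7) gives $\beta:=-CA^{-1}B=-y^\top A^\top Py>0$. Define

$$R=\tfrac12(s-s_*)^2-(s-s_*)\,CA^{-1}\xi.$$

Since $\frac d{dt}(s-CA^{-1}\xi)=\beta J$,

$$\dot R=\beta(s-s_*)J-(C\xi)(CA^{-1}\xi)-s_*'\,\dot z\,(s-s_*-CA^{-1}\xi).$$

Consider

$$V=F+\tfrac12\xi^\top P\xi+\eta R.\tag{25}$$

By (21), $V$ is equivalent to $F+|\xi|^2$ for small $\eta>0$. By (7), the derivative of $\frac12\xi^\top P\xi$ is at most $-a_0|\xi|^2+\dot sJ$ for some $a_0>0$. Combining this with (15), (21) and (22) gives

$$\dot V\le-(\alpha-K\eta)I-(a_0-K\eta)|\xi|^2-\frac{\eta\beta}2F+K\big(\sqrt F+|\xi|\big)\big(|J-J_w|+|\dot z|\big).$$

Fix $\eta$ small. Then there are $b\in(0,b_0]$ and $K_1>0$ with

$$\dot V\le-2bV+2K_1\sqrt V\big(|J-J_w|+|\dot z|\big).$$

Let $Y=\sqrt V+K_1m$. By (12),

$$\dot Y\le-bY+K_1|\dot z|.\tag{26}$$

To handle the zeros of $V$, integrate the corresponding inequality for $\sqrt{V+\epsilon}$ and let $\epsilon\to0$.

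*Step 2: comparison of $Y$ with $\Phi_*$.* The profiles $w$ and $u_*$ agree at $x=L$, and $H(p)\ge(\sqrt p-\sqrt{q_*})^2$. By the Cauchy–Schwarz inequality,

$$\|w-u_*\|\le\int_0^L|p-q_*|\,dx\le2\sqrt{(\Theta+\theta_L)F}.$$

With (19) and Lemma 2, this gives

$$\Phi_*(t)\le K\big(Y(t)^2+\|\tilde u(t)\|^2\big),\qquad Y(0)^2+\|\tilde u(0)\|^2\le K\Phi_*(0).\tag{27}$$

If $\kappa=0$ and $z_0=z_{\rm r}$, then (11), (26) and (27) prove the second claim of (i).

*Step 3: the integral loop.* Let $\zeta=|z-z_{\rm r}|$, and let $a>0$ be the minimum of $s_*'$ on $[z_-,z_+]$. By (21), $|s-s_*|\le K_2Y$ for some $K_2$. Write (9) as

$$\dot z=-\kappa\big(s_*-s_{\rm r}+\sigma(z)\big)-\kappa(s-s_*).$$

By Assumption 3, the first bracket has the sign of $z-z_{\rm r}$. Its modulus lies between $a\zeta$ and $K_3\zeta$ for some $K_3$. Therefore

$$|\dot z|\le\kappa(K_2Y+K_3\zeta),\qquad \dot\zeta\le\kappa(K_2Y-a\zeta).\tag{28}$$

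Let $W=Y+K_4\zeta$ with $K_4=2K_1K_3/a$. From (26) and (28),

$$\dot W\le-\big(b-\kappa K_2(K_1+K_4)\big)Y-\frac{a\kappa}2K_4\zeta.$$

Choose $\kappa^*$ so that $\kappa^*\big(K_2(K_1+K_4)+a/2\big)\le b$. Then $\dot W\le-a\kappa W/2$ whenever $\kappa(t)\le\kappa^*$. Since $a\kappa^*/2\le b_0$, (11) and (27) prove (i). In case (iii), the same inequality holds for all large $t$, so $W\to0$ and $\Phi\to0$.

*Step 4: absence of overshoot.* Let $\delta_1=a/(2K_2)$ and $Z=Y-\delta_1\zeta$. Where $Z>0$, (26) and (28) give

$$\dot Z\le\big[-b+\kappa(K_1+\delta_1)(K_2+K_3/\delta_1)\big]Y.$$

After decreasing $\kappa^*$, the right side is nonpositive, so the condition $Z\le0$ is preserved. By (27), it holds at $t=0$ if $\delta$ is small.

Then (28) gives $|\dot z|\le K\kappa\zeta$, so $z$ never reaches $z_{\rm r}$. Moreover,

$$|s-s_*|\le K_2\delta_1\zeta\le\tfrac12|s_*-s_{\rm r}|.$$

Hence $s-s_{\rm r}$ keeps the sign of $z_0-z_{\rm r}$, which proves (ii). ∎

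## V. Higher Order Moving Boundary Dynamics

### A. Impossibility of Global Safety

An interface that runs into the cold wall at a finite speed meets a flux of order $\theta_L/(L-s)$. The time integral of this flux diverges logarithmically, which stops an interface of relative degree two. Its second time integral is finite. The next theorem shows that no control can make up for this.

**Theorem 2.** *Suppose $CB\le0$. For every $s_0\in(0,L)$ and $\tau>0$, there is $N>0$ with the following property. If $\xi_0=0$ and*

$$u_0\ge Nx(s_0-x)\ \text{ on }[0,s_0],\qquad -\theta_L\le u_0\le0\ \text{ on }[s_0,L],\tag{29}$$

*then no input $q_{\rm c}$, of either sign and any size, produces a safe solution of (1)–(3) on $[0,\tau]$.*

The interface starts at rest, and (29) includes profiles that are linear in each phase. At the heated wall, the proof uses only that $u$ is continuous and nonnegative.

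*Proof.* Suppose a safe solution exists on $[0,\tau]$. By (5), the functions $Q_i(t)=\int_0^tJ_i$ are nonnegative and nondecreasing. With $g(t)=Ce^{At}B$,

$$s-s_0=g*Q_{\rm l}-g*Q_{\rm s},\tag{30}$$

where $*$ denotes convolution in time. The function $g$ is analytic and not identically zero, and $g(0)\le0$. After decreasing $\tau$, one of two cases holds: either $g<0$ on $(0,\tau]$, or $g(0)=0$ and $g'>0$ on $(0,\tau]$.

*Step 1: the heat delivered by the liquid.* Let $\underline u$ solve the heat equation in the liquid, with zero values at both ends and initial value $Nx(s_0-x)$. Then $0\le\underline u\le u$, so $0\le-\underline u_x(s^-,t)\le J_{\rm l}$.

Let $\psi$ solve $\psi_t=\alpha_{\rm l}\psi_{xx}$ on $(0,L)$ with $\psi(0,t)=0$, $\psi(L,t)=1$ and $\psi(x,0)=0$. Then $0<\psi<1$ in the interior. For $t_1\in(0,\tau]$,

$$\frac d{dt}\int_0^{s(t)}\underline u(x,t)\,\psi(x,t_1-t)\,dx=\alpha_{\rm l}\,\underline u_x(s^-,t)\,\psi(s,t_1-t)\ge-\alpha_{\rm l}J_{\rm l}.$$

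Integration over $[0,t_1]$ gives $\alpha_{\rm l}Q_{\rm l}(t_1)\ge N\int_0^{s_0}x(s_0-x)\psi(x,t_1)\,dx$. Consequently, for $t\in(0,\tau]$,

$$(|g|*Q_{\rm l})(t)\ge Q_{\rm l}(t/2)\int_0^{t/2}|g|\ge c(t)N,\tag{31}$$

where $c(t)>0$ does not depend on $N$, the input or the interface path.

*Step 2: the heat removed by the solid.* Let $d=L-s$ and

$$\mu=-\frac1{\alpha_{\rm s}}\int_s^L(L-x)\,u\,dx.$$

The maximum principle gives $-\theta_L\le u\le0$ in the solid. This bound and integration by parts yield

$$0\le\mu\le\frac{\theta_Ld^2}{2\alpha_{\rm s}},\qquad \dot\mu=\theta_L-d\,J_{\rm s}.\tag{32}$$

Set $d_1=(L-s_0)/2$ and $s_1=s_0+d_1$. Until $s$ first reaches $s_1$, (32) implies

$$Q_{\rm s}\le M_0:=\frac{\theta_L}{d_1}\Big(\tau+\frac{L^2}{2\alpha_{\rm s}}\Big).\tag{33}$$

Let $\nu=2L/\tau$. Suppose that $s$ first reaches $s_1$ at time $t_0$, and that $\dot s\ge\nu$ on $[t_0,t]$. Divide the identity in (32) by $d$ and integrate $\dot\mu/d$ by parts. This gives, on $[t_0,t]$,

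$$Q_{\rm s}\le M_0+\frac{\theta_Ld_1}{\alpha_{\rm s}}+\frac{\theta_L}{\nu}\log\frac{d_1}{d}.$$

Since $\int_0^{d_1}\log(d_1/r)\,dr=d_1$, it follows that

$$\int_0^tQ_{\rm s}\le M_1:=\tau\Big(M_0+\frac{\theta_Ld_1}{\alpha_{\rm s}}\Big)+\frac{\theta_Ld_1}{\nu^2}.\tag{34}$$

Neither $M_0$ nor $M_1$ depends on $N$ or on the input.

*Step 3: the case $g(0)=0$, $g'>0$.* Differentiating (30) gives $\dot s=f-g'*Q_{\rm s}$, where $f=g'*Q_{\rm l}$ is nondecreasing. Choose $t_1\in(0,\tau/2]$ so small that

$$d_1/t_1>\nu+M_1\max_{[0,\tau]}g'.$$

By (30), (31) and (33), for large $N$ the interface first reaches $s_1$ at some time $t_0\le t_1$. Since $\dot s\le f$, we have $d_1\le t_0f(t_0)$. Hence $f\ge d_1/t_1$ on $[t_0,\tau]$.

Now (33) gives $\dot s(t_0)>\nu$. Likewise, (34) gives $\dot s(t)>\nu$ whenever $\dot s\ge\nu$ on $[t_0,t]$. By continuity, $\dot s>\nu$ on all of $[t_0,\tau]$. Thus $s(\tau)>\nu\tau/2=L$, which contradicts (6).

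*Step 4: the case $g<0$.* Decrease $\tau$ so that $M_0\int_0^\tau|g|<d_1$. By (30) and (33), the interface never reaches $s_1$. Then (31) gives $s(\tau)\le s_1-c(\tau)N$. This is negative for large $N$, which again contradicts (6). ∎

Proposition 1 and Theorems 1 and 2 give the following classification.

**Corollary 1.** *Consider (1)–(3) with any positive $\alpha_{\rm l},\alpha_{\rm s},\theta_L$.*

*(i) Every initial state satisfying Assumption 1 can be kept safe for all time if and only if $CB>0$.*

*(ii) For the chain (4) and any $s_{\rm r}\in(0,L)$, every such state can be driven safely to the setpoint, as $t\to\infty$, if and only if $n=2$.*

*Remark.* A delay in the interface law, proposed as future work in [6], also destroys global safety. Replace $J(t)$ in (3) by $J(t-D)$, with $D>0$ and zero history, and take $\xi_0=0$ and data (29). Then $s\equiv s_0$ on $[0,D]$. Choose $\tau\le D$ so that $g$ has one sign on $(0,\tau]$. We have $s(D+\tau)-s_0=(g*(Q_{\rm l}-Q_{\rm s}))(\tau)$. By (31) and (33), this exceeds $L$ in modulus for large $N$, whatever the value of $CB$.

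### B. Linear Instability Without Passivity

The difference between orders two and three also appears near the equilibrium. Let $q_{\rm r}=\theta_L/(L-s_{\rm r})$. Consider any static feedback of the wall temperature that maintains the steady state at $s_{\rm r}$ and has slope $dq_{\rm c}/d\theta=-h\le0$ there. Examples are a constant flux and the law (8) with $z\equiv z_{\rm r}$.

A mode of the linearized system has interface displacement $e^{\lambda t}$ and temperature perturbation $q_{\rm r}\phi(x)e^{\lambda t}$. Here $\alpha_i\phi''=\lambda\phi$ in each phase, $\phi(s_{\rm r})=1$, $\phi(L)=0$ and $\phi'(0)=h\phi(0)$. For $\operatorname{Re}\lambda>0$ outside the spectrum of $A$, such a mode exists exactly when

$$\lambda+q_{\rm r}G(\lambda)\Lambda(\lambda)=0,\tag{35}$$

where $\Lambda=\phi'(s_{\rm r}^-)-\phi'(s_{\rm r}^+)$. With $\omega_i=\sqrt{\lambda/\alpha_i}$ and $\varrho=(\omega_{\rm l}-h)/(\omega_{\rm l}+h)$,

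$$\Lambda=\omega_{\rm l}\,\frac{1-\varrho e^{-2\omega_{\rm l}s_{\rm r}}}{1+\varrho e^{-2\omega_{\rm l}s_{\rm r}}}+\omega_{\rm s}\coth\big(\omega_{\rm s}(L-s_{\rm r})\big).$$

**Proposition 2.** *Fix $s_{\rm r}\in(0,L)$.*

*(i) For the chain (4) with $n\ge3$ and all sufficiently large $\theta_L$, the linearization has an exponentially growing mode for every $h\ge0$.*

*(ii) Suppose $\arg G(i\omega)\in(-3\pi/4,-\pi/2)$ for some $\omega>0$. Then, for every $h\ge0$, there are $\alpha_{\rm l}=\alpha_{\rm s}$ and $\theta_L$ for which the linearization has an exponentially growing mode.*

*Proof.* (i) As $|\lambda|\to\infty$ in the right half-plane, $G\sim g_0\lambda^{1-n}$ and $\Lambda\sim c_0\sqrt\lambda$, with $g_0,c_0>0$. Since $|\varrho|\le1$, this is uniform in $h$. Substitute $\lambda=(c_0g_0q_{\rm r})^{1/(n-1/2)}\hat\lambda$. As $q_{\rm r}\to\infty$, (35) becomes

$$\hat\lambda^{\,n-1/2}+1+o(1)=0,$$

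locally uniformly in $\operatorname{Re}\hat\lambda>0$. The limit equation has the simple root $e^{i\pi/(n-1/2)}$, whose real part is positive for $n\ge3$. Rouché's theorem gives a nearby root.

(ii) Choose $\lambda$ near $i\omega$, outside the spectrum of $A$, such that $\operatorname{Re}\lambda>0$ and

$$0<\arg\big(-\lambda/G(\lambda)\big)<\tfrac12\arg\lambda.$$

Let $\alpha_{\rm l}=\alpha_{\rm s}=\alpha$. Integration by parts gives

$$\Lambda=h|\phi(0)|^2+\int_0^L\Big(|\phi'|^2+\frac\lambda\alpha|\phi|^2\Big)dx,$$

so $\operatorname{Re}\Lambda>0$ and $\arg\Lambda$ is continuous in $\alpha$. It tends to $0$ as $\alpha\to\infty$ and to $\frac12\arg\lambda$ as $\alpha\to0$. For some $\alpha$, the number $-\lambda/(G\Lambda)$ is therefore positive. Taking it as $q_{\rm r}$ solves (35). ∎

By part (ii), Theorem 1 cannot hold for all materials once the phase lag of the interface law passes continuously through $90^\circ$.

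## VI. Conclusion

For the one-dimensional two-phase Stefan problem with a cold wall, a strictly proper linear interface law permits safe control from every valid state exactly when $CB>0$. When the law is strictly passive, a positive heat flux based on the wall temperature and a low-gain integral of the position error achieves global exponential stability. Relaxations in parallel can thus be added in any number, whereas a second relaxation in series rules out global safety for every controller.

Three questions remain open: global stabilization of nonpassive laws with $CB>0$, the largest safely stabilizable set for chains of order three or higher, and the existence of a similar entropy for curved interfaces.
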